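# A SHORT PROOF OF A CORRECTED IDENTIFIABILITY THEOREM FOR NONLINEAR STRUCTURED LATENT FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A structured latent factor model lets each observed variable depend on a prescribed set of latent factors. The main theorem of Wang, Zhang and Shi asserts that, for given nonlinear link functions, the direction of a factor is identifiable exactly when the prescribed sets containing it have no other factor in common. We show that this statement is false as printed, in both directions, and we find the exact condition for given links. We then prove the intersection criterion, with its original conclusion, in two corrected settings. In the first, the links are given up to unknown loadings and the original space of factor scores is retained. In the second, the links are unknown continuous functions, and the scores are dense in a cube and normalized. Both settings require the links to be injective block by block. One elementary argument, which changes a single coordinate at a time, covers both and needs no preliminary lemma.

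*Key words and phrases:* Counterexample; Functional data; Identifiability; Nonlinear structured latent factor model.

## 1. Introduction

Latent factor models (Spearman, 1904) explain many observed variables by a few unobserved ones. In a structured model, a binary matrix $\boldsymbol Q$ records which factors may enter which variables. A factor can be interpreted only if the distribution of the data determines it, so one wants to read identifiability directly from $\boldsymbol Q$.

For generalized linear factor models, Chen et al. (2020) showed that the $k$-th factor is identifiable if and only if the frequently occurring row patterns of $\boldsymbol Q$ that contain $k$ intersect in $\{k\}$. Leeb (2021) gave a non-asymptotic version. His proof, the simplest earlier one known to us, intersects column spaces for sufficiency and uses a shear for necessity. Cui and Xu (2026) extended the criterion to models with orthogonality constraints. Wang, Zhang and Shi (in press), henceforth WZS, stated it as their Theorem 1 for arbitrary multivariate links and functional data.

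Related ideas occur in nonlinear representation learning. Zheng et al. (2022) used an intersection condition in nonlinear independent component analysis. Yao et al. (2024) showed that the latent variables shared by several views are identified up to a smooth bijection, assuming diffeomorphic mixing and a positive smooth density. Theirs is the closest precedent for our nonparametric sufficiency result. Zhang et al. (2026) combined a subset condition with the product structure of a discrete latent space. Xu et al. (2023) identified uniformly distributed latent variables up to reflection by means of anchor variables.

This paper makes three contributions. Firstly, we show that Theorem 1 of WZS cannot be proved as printed: for given links, no condition on $\boldsymbol Q$ alone characterizes identifiability. Secondly, we give hypotheses under which their criterion and conclusion are correct. Our theorem is therefore a correction, and it has hypotheses that the printed statement lacks. Thirdly, we prove it by one short argument for linear and nonlinear links, without column-space computations, singular values or Jacobians. In the linear case this argument is a row-wise streamlining of Leeb's. Its main advantage is that the nonlinear case requires almost no further work.

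Section 2 describes the model and states the results. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Supplementary Materials at the end of the paper.

## 2. Model and Methodology

### 2.1 General Nonlinear Structured Latent Factor Model

Let $\boldsymbol Q=(r_{jl})$ be a binary matrix with $J\le\infty$ rows and $K$ columns. The observations are

$$
Y_j(t_i)=f_j(\boldsymbol x(t_i))+\varepsilon_j(t_i),\qquad i=1,2,\ldots, \tag{2.1}
$$

where the errors are independent $\mathcal N(0,\sigma^2)$, and $f_j(\boldsymbol x)$ depends only on the coordinates $x_l$ with $r_{jl}=1$. Write $f=(f_j)_j$. The score matrix $\boldsymbol X$ has rows $\boldsymbol x(t_i)$ and columns $\boldsymbol X_{[l]}$. For a constant $C>0$, the score space of WZS is

$$
\mathcal S=\{\boldsymbol X:\ \|\boldsymbol x(t_i)\|\le C\text{ for all }i,\ \ \boldsymbol X_{[1]},\ldots,\boldsymbol X_{[K]}\text{ linearly independent}\}.
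$$

Let $P_{\boldsymbol X,f}$ be the law of the observations given the scores and the links. The errors are additive and centered, so

$$
P_{\boldsymbol X,f}=P_{\boldsymbol X',f'}\iff f(\boldsymbol x(t_i))=f'(\boldsymbol x'(t_i))\ \text{ for all }i. \tag{2.2}
$$

Primes always denote a second parameter value. Since we condition on the scores, (2.2) holds whatever their dependence over time.

For a pattern $\Delta\subset\{1,\ldots,K\}$, let $R_{\boldsymbol Q}(\Delta)$ be the set of $j$ with $\{l:r_{jl}=1\}=\Delta$. The corresponding *block* of links,

$$
F_\Delta(\boldsymbol x_\Delta)=(f_j(\boldsymbol x))_{j\in R_{\boldsymbol Q}(\Delta)},
$$

is a function of $\boldsymbol x_\Delta=(x_l)_{l\in\Delta}$.

For finite $J$, call $\Delta$ *active* if $R_{\boldsymbol Q}(\Delta)\neq\emptyset$. For $J=\infty$, call it active if it accounts for a positive proportion of the rows of $\boldsymbol Q$. This is how we read the condition $|R_{\boldsymbol Q}(\Delta)|=\mathcal O(J)$ of WZS, in line with Chen et al. (2020). The proofs do not depend on which patterns are declared active.

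### 2.2 Structured Identifiability

For nonzero sequences, put $\sin_+\angle(\boldsymbol u,\boldsymbol v)=\limsup_{N\to\infty}\sin\angle(\boldsymbol u_{[1:N]},\boldsymbol v_{[1:N]})$. We use the notion of identifiability of Chen et al. (2020) and WZS.

**Definition 1.** Factor $k$ is *structurally identifiable* in a set of pairs $(\boldsymbol X,f)$ if $\sin_+\angle(\boldsymbol X_{[k]},\boldsymbol X'_{[k]})=0$ whenever two pairs $(\boldsymbol X,f)$ and $(\boldsymbol X',f')$ in the set give the same law.

The intersection criterion is

$$
\{k\}=\bigcap_{\Delta\text{ active},\ k\in\Delta}\Delta, \tag{2.3}
$$

where an intersection over no sets is taken to be empty. Theorem 1 of WZS asserts that, if $\boldsymbol Q$ has linearly independent columns and $f$ is given, then factor $k$ is structurally identifiable in $\mathcal S$ if and only if (2.3) holds. The true condition for given links is different.

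**Proposition 1.** *Factor $k$ is structurally identifiable in $\mathcal S\times\{f\}$ if and only if $f(\boldsymbol a)=f(\boldsymbol b)$ implies $a_k=b_k$ for all $\boldsymbol a,\boldsymbol b$ of norm at most $C$.*

*In particular, let $\boldsymbol Q$ be any matrix with linearly independent columns. Then every factor is identifiable for the links $f_j(\boldsymbol x)=\sum_l r_{jl}x_l$, and no factor is identifiable for the links $f_j(\boldsymbol x)=\sum_l r_{jl}x_l^2$.*

Both implications of the printed theorem therefore fail; see Example 1. Two other natural readings fail as well.

**Proposition 2.** *Let the scores range over $\mathcal S$. Whatever $\boldsymbol Q$ is, no factor is structurally identifiable if*

*(i) the links range over all continuous functions with structure $\boldsymbol Q$; or*

*(ii) the links are integrated out under independent centered Gaussian process priors with squared exponential kernels.*

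For (2.3) to be the right criterion, the links must be allowed to vary and must retain information about the factors. Nonlinear rescaling of a single factor must also be excluded. Each of the following parameter spaces meets these requirements.

**Setting A (given links, unknown loadings).** The scores range over all of $\mathcal S$. The links are defined on $D=\mathbb R^K$ by

$$
F_\Delta(\boldsymbol x_\Delta)=G_\Delta(A_\Delta\boldsymbol x_\Delta).
$$

Here $G_\Delta$ is a given, possibly nonlinear, map on a real vector space $V_\Delta$, and $A_\Delta:\mathbb R^\Delta\to V_\Delta$ is an unknown linear map. For active $\Delta$, both $G_\Delta$ and $A_\Delta$ are injective.

**Setting B (unknown links).** Let $c=C/\sqrt K$ and $D=[-c,c]^K$. The links are any continuous functions on $D$ with structure $\boldsymbol Q$ whose active blocks are injective. The rows of $\boldsymbol X$ form a dense subset of $D$, and the empirical distribution of each column converges to the uniform law on $[-c,c]$. Such an $\boldsymbol X$ belongs to $\mathcal S$.

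We call scores and links *admissible* if they belong to the setting under discussion, and we assume that admissible links exist.

**Theorem 1.** *In either setting, factor $k$ is structurally identifiable if and only if (2.3) holds. Under (2.3), equality of laws gives $\boldsymbol X'_{[k]}=\lambda\boldsymbol X_{[k]}$ for some $\lambda\ne0$, and $\lambda=\pm1$ in Setting B.*

The theorem covers finite and infinite $J$, and it does not need the columns of $\boldsymbol Q$ to be linearly independent.

**Remark 1.** With $V_\Delta=\mathbb R^\Delta$, Setting A allows arbitrary multivariate links with injective active blocks, known up to a linear change of their arguments. With $V_\Delta=\mathbb R^{R_{\boldsymbol Q}(\Delta)}$, it includes $f_j(\boldsymbol x)=g_j(\boldsymbol a_j^\top\boldsymbol x)$ for known injective $g_j$. Section S3 shows that the same proof handles finitely many time points in Setting A, as well as the bounded parameter spaces of Chen et al. (2020) and Leeb (2021).

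**Remark 2.** The uniform law in Setting B only fixes the scale on which each factor is measured. The factors need not be independent. Without this normalization, the proof still gives $x'_k(t_i)=h(x_k(t_i))$ for a continuous, strictly monotone $h$.

## 3. Examples

**Example 1 (the printed theorem).** Let $K=k=2$. In both designs below, $\boldsymbol Q$ has independent columns and the links are polynomials.

- Let the rows of $\boldsymbol Q$ alternate between $(1,0)$ and $(0,1)$, so that (2.3) holds. With the given links $x_1^2$ and $x_2^2$, the sign of each score can be changed separately, and factor 2 is not identifiable.
- Let the rows alternate between $(1,0)$ and $(1,1)$, so that (2.3) fails. With the given links $x_1$ and $x_1+x_2$, factor 2 is the difference of two means, and it is identifiable.

**Example 2 (the simulation designs of WZS).** Their Scenario 1 has patterns $\{1,2\},\{1,3\},\{2,3\}$, and all three factors satisfy (2.3). Their Scenario 2 has patterns $\{1,2\},\{3\},\{2,3\}$. There (2.3) holds for factors 2 and 3 and fails for factor 1, although WZS name factor 2 as the unidentifiable one.

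## 4. Discussion

The intersection criterion has a simple explanation. A block that involves factor $k$ but not factor $l$ does not change when $x_l$ changes, so no competing version of factor $k$ can depend on $x_l$. If there is no such block, $x_l$ can be mixed into $x_k$ without affecting the data.

The added hypotheses are real restrictions. Section S4 shows that sufficiency fails if injectivity, normalization or density is deleted from Setting B. Density is a condition on long records: for $K\ge2$, a smooth trajectory on a compact time interval is not dense in a cube. Setting A places no such restriction on the scores. We have not addressed the consistency of estimators, which is the subject of Theorems 2 and 3 of WZS.

## Supplementary Materials

Throughout, $\boldsymbol e_1,\ldots,\boldsymbol e_K$ is the standard basis of $\mathbb R^K$.

### S1 Proof of Theorem 1

**Sufficiency.** Assume (2.3), and let admissible pairs $(\boldsymbol X,f)$ and $(\boldsymbol X',f')$ give the same law. Put

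$$
\Gamma=\{(\boldsymbol x,\boldsymbol x')\in D\times D:\ F_\Delta(\boldsymbol x_\Delta)=F'_\Delta(\boldsymbol x'_\Delta)\text{ for all active }\Delta\}.
$$

By (2.2), $\Gamma$ contains every pair $(\boldsymbol x(t_i),\boldsymbol x'(t_i))$. In Setting A, it is the linear subspace defined by the equations $A_\Delta\boldsymbol x_\Delta=A'_\Delta\boldsymbol x'_\Delta$, and the rows of each score matrix span $D$. In Setting B, it is compact, and the rows are dense in $D$. In either case, both projections of $\Gamma$ are all of $D$.

We claim that, for $(\boldsymbol x,\boldsymbol x')$ and $(\boldsymbol y,\boldsymbol y')$ in $\Gamma$,

$$
x_k=y_k\iff x'_k=y'_k. \tag{S.1}
$$

Suppose $x_k=y_k$. We can pass from $\boldsymbol x$ to $\boldsymbol y$ within $D$ by changing one coordinate at a time, and each intermediate point has a partner in $\Gamma$. So we may assume that $\boldsymbol x$ and $\boldsymbol y$ differ in at most one coordinate, which is not the $k$-th. By (2.3), some active $\Delta\ni k$ then has $\boldsymbol x_\Delta=\boldsymbol y_\Delta$. Hence

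$$
F'_\Delta(\boldsymbol x'_\Delta)=F_\Delta(\boldsymbol x_\Delta)=F_\Delta(\boldsymbol y_\Delta)=F'_\Delta(\boldsymbol y'_\Delta),
$$

and injectivity gives $x'_k=y'_k$. The converse follows by symmetry.

Thus $\{(x_k,x'_k):(\boldsymbol x,\boldsymbol x')\in\Gamma\}$ is the graph of a bijection $h$ of $\mathbb R$ or of $[-c,c]$, and $x'_k(t_i)=h(x_k(t_i))$ for all $i$.

In Setting A the graph is a subspace, so $h(s)=\lambda s$ with $\lambda\ne0$.

In Setting B the graph is compact, so $h$ is continuous and hence strictly monotone. Choose $\lambda=\pm1$ so that $\lambda h$ is increasing. The inequalities $x_k(t_i)\le s$ and $\lambda x'_k(t_i)\le\lambda h(s)$ hold for the same $i$. Both $\boldsymbol X_{[k]}$ and $\lambda\boldsymbol X'_{[k]}$ have the uniform limiting distribution, so $s=\lambda h(s)$. $\square$

**Necessity.** Assume that (2.3) fails. Let the rows of $\boldsymbol X$ be independent copies of a vector $\boldsymbol\xi$ that is uniform on $[-c,c]^K$, where $c=C/\sqrt K$. Almost surely, $\boldsymbol X$ is admissible in both settings. Choose admissible links $f$ whose inactive blocks are constant; in Setting A, take $A_\Delta=0$ for these blocks.

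If $K=1$, all the links are then constant. An independent copy $\boldsymbol X'$ gives the same law, and almost surely $\sin_+\angle(\boldsymbol X_{[1]},\boldsymbol X'_{[1]})=1$.

If $K\ge2$, some $l\ne k$ lies in every active pattern containing $k$. (If there is no such pattern, any $l\neq k$ will do.) We define a homeomorphism $T$ of $D$ that mixes $x_l$ into $x_k$, and we write $\eta=(T\boldsymbol\xi)_k$.

*Setting A.* Fix $\epsilon\in(0,1]$ and let

$$
T\boldsymbol x=(\boldsymbol x+\epsilon x_l\boldsymbol e_k)/(1+\epsilon).
$$

This map is linear and invertible, and it does not increase norms.

*Setting B.* Let

$$
\psi(s,y)=s+\frac{y(c^2-s^2)}{2c^2}.
$$

For $|y|\le c$, the map $\psi(\cdot,y)$ fixes $\pm c$ and has derivative $1-sy/c^2>0$ on $(-c,c)$. Replacing $x_k$ by $\psi(x_k,x_l)$ is therefore a continuous bijection of the compact set $D$. Let $T$ be its inverse. Then $\eta$ is uniform, because

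$$
P(\eta\le s)=P\{\xi_k\le\psi(s,\xi_l)\}=\frac{c+\mathrm E\,\psi(s,\xi_l)}{2c}=\frac{c+s}{2c}.
$$

In both settings, put $\boldsymbol x'(t_i)=T\boldsymbol x(t_i)$ and $f'=f\circ T^{-1}$. The properties just listed make $\boldsymbol X'$ admissible almost surely. Every active $\Delta$ containing $k$ also contains $l$. Hence, for each active $\Delta$, $(T^{-1}\boldsymbol x)_\Delta$ is an injective function of $\boldsymbol x_\Delta$ alone, linear in Setting A and continuous in Setting B. The inactive blocks remain constant. So $f'$ is admissible, and the two laws agree by (2.2).

Finally, $\eta$ is a continuous function of $\boldsymbol\xi$ that is nonzero when $\xi_k=0\ne\xi_l$. It is therefore not almost surely a multiple of $\xi_k$. The strong law of large numbers and the Cauchy–Schwarz inequality give, almost surely,

$$
\sin_+^2\angle(\boldsymbol X_{[k]},\boldsymbol X'_{[k]})=1-\frac{(\mathrm E\,\xi_k\eta)^2}{\mathrm E\,\xi_k^2\ \mathrm E\,\eta^2}>0.
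$$

Any realization outside a null set shows that factor $k$ is not identifiable. $\square$

The map in Setting A is a rescaled form of the shear in Leeb (2021). The function $\psi$ is a rescaled conditional distribution function of a Farlie–Gumbel–Morgenstern copula (see Nelsen, 2006). Conditional distribution functions are a familiar source of non-uniqueness in nonlinear latent variable models (Hyvärinen and Pajunen, 1999).

### S2 Proofs of Propositions 1 and 2

For two nonzero sequences with a common period, $\sin_+\angle$ equals the sine of the angle over one period. For $\|\boldsymbol a\|\le C$, let $\boldsymbol X(\boldsymbol a)\in\mathcal S$ have rows that cycle through

$$
\tfrac C2\boldsymbol e_1,\ \ldots,\ \tfrac C2\boldsymbol e_K,\ \boldsymbol a.
$$

The $k$-th columns of $\boldsymbol X(\boldsymbol a)$ and $\boldsymbol X(\boldsymbol b)$ share a nonzero entry, so they are proportional only if they are equal. Hence

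$$
a_k\ne b_k\ \Longrightarrow\ \sin_+\angle\big(\boldsymbol X(\boldsymbol a)_{[k]},\boldsymbol X(\boldsymbol b)_{[k]}\big)>0. \tag{S.2}
$$

**Proof of Proposition 1.** If $f(\boldsymbol a)$ determines $a_k$, then equal laws give $\boldsymbol X_{[k]}=\boldsymbol X'_{[k]}$ by (2.2). If instead $f(\boldsymbol a)=f(\boldsymbol b)$ with $a_k\ne b_k$, then $\boldsymbol X(\boldsymbol a)$ and $\boldsymbol X(\boldsymbol b)$ give the same law, and (S.2) rules out identifiability.

For the linear links, $f(\boldsymbol x)=\boldsymbol Q\boldsymbol x$ is injective. For the quadratic links, $f(C\boldsymbol e_k)=f(-C\boldsymbol e_k)$ for every $k$. $\square$

**Proof of Proposition 2.** (i) Let $T$ replace $x_k$ by $4x_k^3/C^2$. It carries the rows of $\boldsymbol X(C\boldsymbol e_k/4)$ to those of $\boldsymbol X(C\boldsymbol e_k/16)$. If $f$ is continuous with structure $\boldsymbol Q$, so is $f\circ T^{-1}$. The two pairs give the same law, and (S.2) applies.

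(ii) Given $\boldsymbol X$, the observations are now centered Gaussian, and their covariances depend on $\boldsymbol X$ only through differences of rows. Adding $C\boldsymbol e_k/2$ to every row of $\boldsymbol X(\boldsymbol 0)$ therefore preserves the law. The new rows have norm at most $C$ and span $\mathbb R^K$, so the new matrix lies in $\mathcal S$. Its $k$-th column has no zero entry, whereas the old one does. These two periodic columns are not proportional, so their angle is positive. $\square$

### S3 Finite Samples and Earlier Parameter Spaces

In Setting A, sufficiency used only that the rows span $\mathbb R^K$. It therefore holds for finitely many time points, and in every subset of the parameter space. Only necessity needs a comment. The case $K=1$ is handled by constant links as before, provided there are at least two time points, so let $K\ge2$.

*Finitely many time points.* Let $N\ge K$ and use the ordinary angle. For any $\boldsymbol X$ with independent columns, $\boldsymbol X_{[k]}+\epsilon\boldsymbol X_{[l]}$ is not a multiple of $\boldsymbol X_{[k]}$. So the same map $T$ proves necessity.

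*The space of Leeb (2021).* Every pattern that occurs is active, identifiability means exact proportionality, and the suprema of the scores and loadings lie strictly below a fixed bound. The map $T$ can be applied to any parameter value, and it preserves these bounds when $\epsilon$ is small.

*The space of Chen et al. (2020).* Natural parameters replace the means in (2.2), and the loading vectors must have norm at most $C$. The score matrix and each active loading block $W$ must also satisfy $\liminf_n n^{-1/2}\sigma_{\min}(W_{[1:n]})>0$. Let the loadings in an active block $\Delta$ cycle through $C\boldsymbol e_m/4$ for $m\in\Delta$, and set the other loadings to zero. These blocks satisfy the singular value condition, and so does $\boldsymbol X$, by the strong law. Multiplication by a fixed invertible matrix preserves that condition. Since $\|T^{-1}\|\le(1+\epsilon)^2\le4$, the new loadings also have norm at most $C$.

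### S4 The Hypotheses of Setting B

Take $c=1$ and $k=1$, with exactly the patterns $\{1,2\},\{1,3\},\{2,3\}$, all active. Then (2.3) holds and $\boldsymbol Q$ has independent columns. We delete one hypothesis at a time, keeping the scores in $\mathcal S$.

*Injectivity.* With constant links, all score matrices give the same law.

*Normalization.* Take independent uniform rows, replace $x_1$ by $x_1^3$, and absorb the cube root into the links. The law is unchanged, the rows remain dense, and the blocks remain continuous and injective. The angle is positive because $\xi_1^3$ is not a multiple of $\xi_1$.

*Density.* Let $\xi_1,\xi_2$ be independent and uniform on $[-1,1]$, and let $\xi_3=\pm\xi_2$ with an independent fair sign. Then $\zeta=2|\xi_2|-1=2|\xi_3|-1$ is uniform on $[-1,1]$ and independent of $\xi_1$. Define $\eta$ by $\xi_1=\psi(\eta,\zeta)$. As in Section S1, $\eta$ is uniform and is not a multiple of $\xi_1$.

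Independent repetitions of this construction give $\boldsymbol X$ with rows $(\xi_1,\xi_2,\xi_3)$ and $\boldsymbol X'$ with rows $(\eta,\xi_2,\xi_3)$. Each vector has uniform coordinates, which are uncorrelated by sign symmetry. So almost surely both matrices lie in $\mathcal S$ and are normalized. Given admissible $f$, put $F'_{\{2,3\}}=F_{\{2,3\}}$ and

$$
F'_{\{1,m\}}(x_1,x_m)=F_{\{1,m\}}\big(\psi(x_1,2|x_m|-1),\,x_m\big),\qquad m=2,3.
$$

These blocks are continuous and injective. The two laws agree, but the first columns have a positive angle.

## References

Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association* **115**(532), 1756–1770.

Cui, C. and Xu, G. (2026). Statistical analysis of block structured latent variable models. *arXiv preprint* arXiv:2608.10328.

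Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* **12**(3), 429–439.

Leeb, W. (2021). A note on identifiability conditions in confirmatory factor analysis. *Statistics & Probability Letters* **178**, 109190.

Nelsen, R. B. (2006). *An Introduction to Copulas*. 2nd Edition. Springer, New York.

Spearman, C. (1904). "General intelligence," objectively determined and measured. *The American Journal of Psychology* **15**, 201–292.

Wang, X., Zhang, Y. and Shi, J. Q. (in press). Identification and estimation of general nonlinear structured latent factor model for functional data. *Statistica Sinica*, accepted author version, doi:10.5705/ss.202025.0148.

Xu, M., Herring, A. H. and Dunson, D. B. (2023). Identifiable and interpretable nonparametric factor analysis. *arXiv preprint* arXiv:2311.08254.

Yao, D., Xu, D., Lachapelle, S., Magliacane, S., Taslakian, P., Martius, G., von Kügelgen, J. and Locatello, F. (2024). Multi-view causal representation learning with partial observability. *International Conference on Learning Representations*. arXiv:2311.04056.

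Zhang, W., Wang, Y. and Gu, Y. (2026). Discrete causal representation learning. *arXiv preprint* arXiv:2603.25017.

Zheng, Y., Ng, I. and Zhang, K. (2022). On the identifiability of nonlinear ICA: Sparsity and beyond. *Advances in Neural Information Processing Systems* **35**.
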